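# Minimum Distance to Nonrigid Transformation Manifolds: Algorithm and a Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Comparing two patterns in a transformation-invariant way requires their globally optimal alignment. This is achievable for transformations with a few parameters, while exact elastic alignment is NP-hard. We determine the complexity of approximate global alignment over flows of Lipschitz velocity fields, an infinite-dimensional family of large, invertible deformations. For $N$ pixels in dimension $d$ and any fixed $\varepsilon>0$, our algorithm finds a deformation whose mean cost is within $\varepsilon$ of the global minimum and which exceeds the deformation budget by at most $\varepsilon$. It takes time $N^2\exp(O((\log N)^{(d-1)/2}))$, which is polynomial for volumes. For $d\ge4$, we prove that the exponent $(d-1)/2$ is optimal under the Exponential Time Hypothesis, even if the budget may be exceeded by any constant. Under that hypothesis, nonrigid alignment therefore admits such a polynomial-time approximation exactly when $d\le3$.

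**Index Terms**—Transformation invariance, manifold distance, nonrigid registration, approximation schemes.

## 1 Introduction

Two observations of an object often differ by more than a change of position and size. Handwriting bends, and organs change shape between scans. The manifold distance (MD) discounts such variations by measuring how far one pattern lies from the set of all transformed versions of the other. Its invariance depends on finding the best transformation globally, since a local minimum can make two versions of one object look unrelated.

Kokiopoulou and Frossard [1] gave a globally convergent method for computing the MD under translation, rotation, and isotropic scaling. They left nonrigid transformations for future work. The difficulty is that the number of parameters then grows with the number of pixels, so a generic global search takes exponential time.

In this paper, we show that the tractability of the nonrigid problem is governed by the dimension $d$ of the patterns. We give an approximation algorithm that needs no initial guess and no statistical assumption. It runs in polynomial time for three-dimensional volumes. We then prove a conditional lower bound that matches it and excludes polynomial time in every dimension $d\ge4$.

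Both results rest on one observation. The squared deviations of a Lipschitz map from being affine have a bounded sum over all scales. At a typical one of the $\log N$ scales, the relative deviation is thus at most of order $(\log N)^{-1/2}$. As a result, the interface between two regions can be described by about $\sqrt{\log N}$ samples along each of its $d-1$ directions, with a constant number of bits per sample. These descriptions can be enumerated in polynomial time when $(d-1)/2\le1$. The lower bound hides a satisfiability instance of nearly the same size at each of many scales.

Section 2 reviews earlier work. Section 3 introduces the deformation model, and Section 4 states the results. We construct the interface descriptions in Section 5 and optimize over them in Section 6. Section 7 proves the lower bound.

## 2 Related Work

The tangent distance [2] linearizes the transformation manifold and gives local invariance. The multiresolution MD [3] widens the range of convergence, without a global guarantee. Global methods exist for small transformation groups. They include the difference-of-convex formulation of [1] and polynomial-time enumeration for affine maps [4].

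For elastic matching, Uchida and Sakoe [5] gave an exponential-time dynamic program, and Keysers and Unger [6] proved the exact planar problem NP-complete. Markov random field formulations [7], [8] and hierarchical matching [9] perform well in practice, but have no worst-case error bound that can be made arbitrarily small. Tian and Narasimhan [10] obtain global guarantees under assumptions relating image differences to parameter differences. Modeling large deformations by flows is standard in computational anatomy [11], where the optimization is local. We know of no published polynomial-time approximation scheme for arbitrary volumes, nor of an earlier dimension threshold for this problem.

Several of our tools come from other areas. Dynamic programming on a randomly shifted dissection is due to Arora [12], and interfaces of adaptive precision appear in [13]. Lemma 2 is an elementary relative of Dorronsoro's theorem [14]. The embedding of formulas into grids in Lemma 6 follows a familiar pattern [15], and sums of small oscillations at separated scales are a classical construction in analysis. What we add is a short certificate for nonconvex constraints on all pairs of pixels, and a reduction that amplifies a small inconsistency across scales.

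## 3 Transformation Manifolds Built on Flows

### 3.1 Pattern Representation

Fix $d\ge2$. Let $X=\{0,\dots,n-1\}^d$ and $N=n^d$, where $n\ge2$ is a power of two. The reference pattern $p$ assigns to each pixel of $X$ a feature vector of Euclidean norm at most $1/2$, with any number of channels. The pattern $s$ takes values in the same ball. It is constant on the cells of a grid of any mesh and vanishes outside $[-3n,3n]^d$. The mismatch of a map $\varphi:\mathbb R^d\to\mathbb R^d$ is

$$\frac1N\sum_{x\in X}|s(\varphi(x))-p(x)|^2. \tag{1}$$

### 3.2 Deformation Manifolds

Let $\mathcal G_T$ be the set of maps $\varphi=\varphi_1$ obtained from

$$\varphi_t(x)=x+\int_0^t v_u(\varphi_u(x))\,du,\qquad 0\le t\le1,$$

where $v$ is Borel, $v_t(0)$ is bounded, and every $v_t$ is $T$-Lipschitz. We call $T$ the *budget*. The transformation manifold of $s$ is $\{s\circ\varphi:\varphi\in\mathcal G_T\}$.

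All these maps are bi-Lipschitz homeomorphisms. A planar similarity with scale $\alpha$ and angle $\theta$ has budget at most $|\ln\alpha+i\theta|$, so the model includes the transformations of [1].

**Lemma 1.** *The following properties hold.*

1. *If $\varphi\in\mathcal G_T$ and $\Delta_t=\varphi_t(x)-\varphi_t(x')$, then $|\Delta_t-\Delta_u|\le(e^{T(t-u)}-1)|\Delta_u|$ for $u\le t$, and $|\Delta_1|\ge e^{-T}|\Delta_0|$.*
2. *$\mathcal G_T\circ\mathcal G_{T'}\subseteq\mathcal G_{T+T'}$.*
3. *If $\tau$ is $\kappa$-Lipschitz with $\kappa<1$, then $\mathrm{id}+\tau\in\mathcal G_{\kappa/(1-\kappa)}$.*

**Proof.** Part 1 is Grönwall's inequality, applied forward and backward in time. For part 2, concatenate the flows and rescale time. For part 3, take $v_t=\tau\circ(\mathrm{id}+t\tau)^{-1}$. □

We also use Kirszbraun's theorem [16]: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

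## 4 Problem Formulation

We work with general local costs. For $x\in X$, let $\ell_x:(\mathbb R^d)^{d+1}\to[0,1]$ be $\Lambda$-Lipschitz, and define

$$E(\varphi)=\frac1N\sum_{x\in X}\ell_x\big(\varphi(x),\varphi(x+e_1),\dots,\varphi(x+e_d)\big),$$

$$\mathrm{MD}_T=\inf\{E(\varphi):\varphi\in\mathcal G_T,\ |\varphi(0)|\le Rn\}.$$

This covers interpolated intensity differences, arbitrary tables of matching costs, and bounded elastic penalties. The costs are supplied by a subroutine that is rational on rational arguments. We count arithmetic operations and subroutine calls. All numbers used by our algorithm have polynomial length.

**Theorem 1.** *Fix $d\ge2$ and $T,R,\Lambda,\varepsilon>0$. There are a constant $C$ and a randomized algorithm with running time*

$$N^2\exp\big(C(\log N)^{(d-1)/2}\big) \tag{2}$$

*that outputs the values on $X^+=\{0,\dots,n\}^d$ of a map $\varphi\in\mathcal G_{T+\varepsilon}$. With probability at least $1/2$, it satisfies $E(\varphi)\le\mathrm{MD}_T+\varepsilon$. A deterministic algorithm achieves this with an extra factor $N$ in time.*

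The Exponential Time Hypothesis (ETH) [17] asserts that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$.

**Theorem 2.** *Assume ETH. Fix $d\ge4$, $0<T\le T'$, $0<\varepsilon<1/2$, and $b<(d-1)/2$. No deterministic Turing machine with access to the costs can distinguish, in time $\exp(O((\log N)^b))$, between the following cases:*

1. *$\mathrm{MD}_T\le\varepsilon$;*
2. *$E(\varphi)\ge1-\varepsilon$ for every $\varphi\in\mathcal G_{T'}$.*

*This holds with $R=\Lambda=1$ and with $\ell_x$ depending only on $\varphi(x)$.*

The same threshold holds for the squared distance between explicitly given patterns.

**Corollary 1.** *Fix $T>0$ and $0<\varepsilon\le1/16$. Given $p$ and $s$ as in Section 3.1, consider finding the pixel values of a map in $\mathcal G_{T+\varepsilon}$ whose mismatch (1) is at most $\varepsilon$ above the infimum over $\mathcal G_T$. This can be done in polynomial time if $d\le3$. Under ETH, it cannot if $d\ge4$.*

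To prove Theorem 1, we first replace flows by constraints on pairs of trajectories. Choose an integer $k$ and rationals $\kappa<\kappa'<1$ such that

$$e^{T/k}-1\le\kappa,\qquad \frac{k\kappa'}{1-\kappa'}\le T+\varepsilon. \tag{3}$$

Put $m=kd$. For $w_0\in\mathbb R^d$ and $w=(w_1,\dots,w_k)\in\mathbb R^m$, let

$$\psi(w_0,w)=\max_{1\le i\le k}\big(|w_i-w_{i-1}|-\kappa|w_{i-1}|\big).$$

This function is positively homogeneous, semialgebraic, and 3-Lipschitz. With $L=\sqrt k\,e^T+R$, call $\Phi:\mathbb R^d\to\mathbb R^m$ *admissible* if it is $L$-Lipschitz, $|\Phi(0)|\le Ln$, and

$$\psi(x-x',\Phi(x)-\Phi(x'))\le0\quad\text{for all }x,x'. \tag{4}$$

The last $d$ coordinates of $\mathbb R^m$ are *visible*, and the others are *hidden*. Costs are evaluated on the visible coordinates.

By Lemma 1, every competitor in $\mathrm{MD}_T$ gives an admissible map of the same cost. Take $(\varphi_{1/k},\varphi_{2/k},\dots,\varphi_1)$ and translate the hidden coordinates so that they vanish at the origin.

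For a partially defined map, we evaluate $E$ by counting 1 for each term with an undefined argument.

**Proposition 1.** *For each fixed $\varepsilon'>0$, one can compute in time (2) a set $S\subseteq X^+$ and a map $\Psi:S\to\mathbb R^m$ such that*

$$\psi(x-x',\Psi(x)-\Psi(x'))\le\varepsilon'|x-x'|\quad\text{for all }x,x'\in S. \tag{5}$$

*For each admissible $\Phi$, we have $E(\Psi)\le E(\Phi)+\varepsilon'$ with probability at least $1/2$. The only randomness is a uniform point $\sigma\in X$.*

We prove the proposition in the next two sections and then extend $\Psi$ to a deformation.

## 5 Multiscale Decomposition

Let $\delta\le1/2$ be a small power of two, and put $M=2\sqrt d+1/\delta$. Let $P\ge4M$ be another power of two. In Sections 5 and 6, the constants $C,C_0,C_1,\dots$ depend only on $d,m,L,\Lambda$, while $C_\delta$ may also depend on $\delta$.

Subdivide $D=[0,2n)^d$ into half-open dyadic cubes until the side is at most $1/\delta$. The final cubes are the *leaves*. Every other cube has $d$ *cuts*, the axis-parallel hyperplanes through its center.

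We translate the pixels by a uniform $\sigma\in X$, so that $X^++\sigma\subset D$. Fix an admissible $\Phi$ and write $\Phi^\sigma(x)=\Phi(x-\sigma)$.

### 5.1 Deviation from Affine Maps

**Lemma 2.** *There are numbers $a_h\ge0$, for $h=1,2,4,\dots$, with $\sum_h a_h^2\le C$ and the following property. Let $H\ge1$, and let $\mu$ be a signed measure on $\mathbb Z^d\cap[-2n,4n]^d$ that annihilates affine functions. If $\sum_z|\mu(z)|\le H$ and its support has diameter at most $Hh$, then*

$$\mathbb E_\sigma\Big|\sum_z\mu(z)\Phi^\sigma(z)\Big|^2\le H^6h^2a_h^2.$$

**Proof.** See Appendix A.1. □

### 5.2 Sketches of an Interface

Consider a cut of a cube $Q$ of side $\rho$. Let $r(x)$ be the distance to the cut, and put $h=\rho/P$. We partition $Q$ into half-open dyadic *cells*.

- The *core* is the slab $r\le h/\delta$. Its cells have side $h$, and their vertices are called *nodes*.
- On each side of the cut, the *shells* are the slabs $\omega\le r\le2\omega$, for $\omega=h/\delta,2h/\delta,\dots,\rho/4$. The cells of shell $\omega$ have side $\delta\omega$.

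There are at most $C_\delta P^{d-1}$ cells and nodes. Fix a coordinate direction $e$ parallel to the cut.

A *sketch* is a pair $(G,\Omega)$, with $G:Q\to\mathbb R^m$, that satisfies four conditions.

- **(S1)** The set $\Omega$ is the union of all shell cells and some core cells.
- **(S2)** On each cell of shell $\omega$, the map $G$ is a constant in $\delta\omega\mathbb Z^m$. Adjacent cells of that shell have values differing by at most $C_1\delta\omega$.
- **(S3)** On the core, $G$ is the multilinear interpolant of nodal values in $\eta h\mathbb Z^m$, for some power of two $\eta\in[1/P,\delta]$. The mean of $|G(z+he)-2G(z)+G(z-he)|$, over the nodes where it is defined, is at most $C_1\eta h/\delta$.
- **(S4)** For all $x,x'\in\Omega$ in opposite halves of $Q$ with respect to the cut,
$$\psi(x-x',G(x)-G(x'))\le C_1\delta|x-x'|.$$

**Lemma 3.** *There are at most $Z=\exp(C_\delta P^{d-1})$ sketches with values in a given closed ball of radius $C\rho$. They can be listed within a time bound of the same form.*

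**Proof.** The set $\Omega$ takes one bit per core cell. In each of the $O(\log P)$ shells, the first value takes $C\log P$ bits. Each further value takes $C$ bits by (S2).

The core nodes form at most $C_\delta P^{d-2}$ rows in direction $e$. Given $\eta$, the first two values of a row take $C\log P$ bits, because $\eta h\ge\rho/P^2$. The remaining values are determined by the second differences. Divided by $\eta h$, all of these together form an integer vector whose length $l$ and $\ell_1$-norm are bounded by some $K\le C_\delta P^{d-1}$. There are at most $2^l\binom{l+K}{l}\le2^{3K}$ such vectors. Since $\log^2P\le CP$, the count follows.

To list the sketches, enumerate these descriptions and test (S4) on each pair of cells. Each test is a first-order statement over the reals of fixed size. Quantifier elimination [18] reduces it to a fixed number of polynomial sign tests. □

### 5.3 The Sketches of an Admissible Map

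We now associate a sketch with $\Phi^\sigma$ at every cut. On a cell of shell $\omega$, round the value of $\Phi^\sigma$ at the lower corner to $\delta\omega\mathbb Z^m$.

On the core, let $\zeta h$ be the mean in (S3), computed for $\Phi^\sigma$. Note that $\zeta\le2L$. Let $\eta$ be the least power of two that is at least $\max(\zeta,1/P)$, or $\delta$ if that is smaller. Round the nodal values of $\Phi^\sigma$ to $\eta h\mathbb Z^m$ and interpolate.

For a core cell with lower corner $z_0$, let $A$ be the affine map agreeing with $\Phi^\sigma$ at $z_0,z_0+he_1,\dots,z_0+he_d$. Include the cell in $\Omega$ if

$$|\Phi^\sigma(z)-A(z)|\le\delta h\quad\text{for all }z\in h\mathbb Z^d\text{ with }|z-z_0|\le Mh. \tag{6}$$

We call $(G,\Omega)$ the *true sketch*.

**Lemma 4.** *For suitable $C_1$ and $C_2\ge2$, the true sketch satisfies (S1)–(S4), and $G$ is $C$-Lipschitz on each cell. Moreover, $|G-\Phi^\sigma|\le C_2h$ on the core and $|G-\Phi^\sigma|\le C_2\delta r$ on the shells.*

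**Proof.** The error bounds, the Lipschitz bound, and (S2) follow from the Lipschitz property of $\Phi^\sigma$. Rounding changes a second difference by at most $2\sqrt m\,\eta h$. Either $\zeta\le\eta$, or $\eta=\delta$ and $\zeta\le2L$. This gives (S3).

For (S4), note that $r(x)+r(x')\le|x-x'|$. If $|x-x'|\ge h/\delta$, the errors at both points are at most $C_2\delta|x-x'|$, and (4) gives the claim.

Otherwise, the segment $[x,x']$ lies in the core. Let $z_0$ and $A$ belong to the cell of $x$, and let $A_0$ be the linear part of $A$. Every cell met by the segment has its nodes within $Mh$ of $z_0$. On these cells, (6) shows that $G-A$ interpolates values of size at most $C\delta h$. Hence

$$|G(x)-G(x')-A_0(x-x')|\le C\delta|x-x'|. \tag{7}$$

Let $v=(x-x')/|x-x'|$, and choose $z\in h\mathbb Z^d$ within $\sqrt d\,h$ of $z_0+hv/\delta$. By (6) and $\|A_0\|\le\sqrt d\,L$, the pair $(z-z_0,\Phi^\sigma(z)-\Phi^\sigma(z_0))$ is within $Ch$ of $(h/\delta)(v,A_0v)$. Condition (4) and homogeneity give $\psi(v,A_0v)\le C\delta$. Together with (7), this proves (S4). □

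Call $x\in D\cap\mathbb Z^d$ *good* if, for every cut of every cube containing it, the true sketch satisfies

$$r(x)\ge1,\qquad x\in\Omega,\qquad|\Phi^\sigma(x)-G(x)|\le C_2\delta r(x). \tag{8}$$

The other lattice points of $D$ are *bad*.

**Lemma 5.** *For a suitable $P\le C_\delta\sqrt{\log n}$, independent of $\Phi$, the expected number of bad points is at most $C\delta N$.*

**Proof.** A point on a cut has a coordinate divisible by $1/\delta$, so there are at most $C\delta N$ such points. Points in shells satisfy (8) by Lemma 4. It remains to consider core points with $r\ge1$.

Fix the side $\rho=Ph$. There are $d(2n/\rho)^d$ cuts, each with at most $2\rho^{d-1}$ lattice points at any integer distance $r$. Summing the failure probabilities along lines normal to the cuts, we thus obtain at most $CN/(Ph)$ sums over $1\le r\le h/\delta$.

These sums are empty if $h<\delta$. The scales $\delta\le h<1$ contribute at most $C_\delta N/P$ in total. For $h\ge1$, all nodes are lattice points. Since $Mh\le\rho$, the points in (6) lie in $[-2n,4n]^d$, so Lemma 2 applies. A failure requires one of three events.

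1. *The cell violates (6).* Each difference in (6) is a functional that annihilates affine maps. By Lemma 2, Chebyshev's inequality, and a union bound, the probability is at most $C_\delta a_h^2$. Its sum over $r$ is at most $C_\delta ha_h^2$.
2. *The interpolation error at $x$, before rounding, exceeds $\delta r$.* This error is also such a functional. The probability is at most $\min(1,C_\delta h^2a_h^2/r^2)$, whose sum over $r\ge1$ is at most $C_\delta ha_h$.
3. *The rounding error exceeds $\delta r$.* This requires $r<\sqrt m\,\eta h/\delta$. We have $\eta\le2(\zeta+1/P)$, and $\mathbb E\zeta\le Ca_h$ by Lemma 2. The sum over $r$ is at most $C_\delta h(a_h+1/P)$.

There are $O(\log n)$ scales. By Cauchy–Schwarz, the total is at most

$$\frac{C_\delta N}{P}\Big(1+\sum_h\big(a_h^2+a_h+1/P\big)\Big)\le C_\delta N\Big(\frac{\sqrt{\log n}}P+\frac{\log n}{P^2}\Big).$$

Take $P$ to be a sufficiently large multiple of $\sqrt{\log n}$, rounded up to a power of two. □

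## 6 Solution of the Alignment Problem

### 6.1 The Dynamic Program

Write $\mathbb B(y,r)$ for a closed ball in $\mathbb R^m$. The integer constants $C_0$ and $C_3$ are chosen below. A pair $(x,u)$ *fits* a sketch if

$$x\in\Omega\quad\text{and}\quad|u-G(x)|\le C_3\delta r(x).$$

Let $Q$ have side $\rho$. A cut of a proper ancestor is *near* $Q$ if its distance from $Q$ is less than $2\rho/\delta$. These cuts are distinct hyperplanes at multiples of $\rho$, so at most $C/\delta$ are near $Q$. A cut near a child of $Q$ is either near $Q$ or a cut of $Q$.

A *state* $(Q,y,\mathcal M)$ consists of $Q$, an anchor $y\in\rho\mathbb Z^m$, and one sketch for each cut near $Q$. A pair fits the state if it lies in $Q\times\mathbb B(y,C_0\rho)$ and fits every sketch in $\mathcal M$. The state is *void* if some sketch in $\mathcal M$ is fitted by no pair in that product.

The *charge* of a partial map on $Q$ is a sum over the translated pixels in $Q$. A pixel contributes its cost if it and its $d$ forward neighbors lie in the domain and in one leaf. Otherwise it contributes 1. To *discard* a cube is to use the empty map on it.

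**Algorithm 1.** Computation of $V(Q,y,\mathcal M)$

1. If the state is void, discard $Q$ and return the charge.
2. If $Q$ is a leaf, return the least charge of a partial map $\Psi:Q\cap\mathbb Z^d\to\delta\mathbb Z^m$ that satisfies (5) with $C_3\delta$ in place of $\varepsilon'$, and whose pairs $(x,\Psi(x))$ fit the state.
3. Otherwise, enumerate all ways of adding to $\mathcal M$ sketches of the $d$ cuts of $Q$ with values in $\mathbb B(y,C_0\rho)$. For each resulting collection $\mathcal M^+$ and each child $Q'$:
   - Let $\mathcal M'$ consist of the sketches in $\mathcal M^+$ whose cuts are near $Q'$.
   - Call $y'\in(\rho/2)\mathbb Z^m$ *eligible* if $|y'-y|\le C_0\rho/2$ and every pair in $Q'\times\mathbb B(y',C_0\rho/2)$ fits every sketch in $\mathcal M^+\setminus\mathcal M'$.
   - Assign to $Q'$ the minimum of its discarding charge and the values $V(Q',y',\mathcal M')$ for eligible $y'$.
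4. Return the least sum over the children. If there was no choice of $\mathcal M^+$, discard $Q$.

We compute $V(D,0,\emptyset)$ and a partial map attaining it. Translating back by $\sigma$ and restricting to $X^+$ gives $\Psi$.

**Proof of Proposition 1 (correctness).** We first verify (5). By induction, all pairs produced from a state fit that state and the chosen $\mathcal M^+$. Indeed, the ball of a child lies in the ball of its parent. Its pairs fit $\mathcal M'$ by induction, and they fit the other sketches by eligibility.

Two points in one leaf are checked in step 2. Any other two points are separated by a cut of their smallest common cube, and both fit its sketch. By (S4),

$$\psi(x-x',\Psi(x)-\Psi(x'))\le C_1\delta|x-x'|+3C_3\delta\big(r(x)+r(x')\big)\le C\delta|x-x'|.$$

Next we bound the optimal charge. Let $\Psi^*$ be the restriction of $\Phi^\sigma$ to the good points, rounded to $\delta\mathbb Z^m$. We show that the algorithm can produce $\Psi^*$.

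Use the true sketches, and discard the cubes without good points. For $Q\ne D$, let $y_Q$ be the value of $\Phi^\sigma$ at the lower corner, rounded to $\rho\mathbb Z^m$. Put $y_D=0$. Then $|\Phi^\sigma-y_Q|\le C\rho$ on $Q$. For large $C_0$, the anchors of children are within $C_0\rho/2$ of $y_Q$. The ball $\mathbb B(y_Q,C_0\rho)$ also contains the values on $Q$ of $\Phi^\sigma$, of $\Psi^*$, and of the true sketches of the cuts of $Q$.

For large $C_3$, condition (8) shows that $(x,\Psi^*(x))$ fits the true sketches of all cubes containing a good point $x$. The states we use are therefore not void. By (4), the leaves also pass step 2.

To check eligibility, let $Q'$ have side $\rho'$ and contain a good point $x_0$. Consider an ancestor cut that is not near $Q'$, so that $r\ge2\rho'/\delta$ on $Q'$. The cell containing $x_0$ has side at least $\delta r(x_0)/2\ge\rho'$. Being dyadic, it contains $Q'$, and hence $Q'\subseteq\Omega$. For $x\in Q'$ and $u\in\mathbb B(y_{Q'},C_0\rho')$,

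$$\begin{aligned}|u-G(x)|&\le|u-\Phi^\sigma(x_0)|+|\Phi^\sigma(x_0)-G(x_0)|+|G(x_0)-G(x)|\\&\le2C_0\rho'+C_2\delta r(x_0)+C\rho'.\end{aligned}$$

Since $\rho'\le\delta r(x)/2$ and $r(x_0)\le2r(x)$, this is at most $C_3\delta r(x)$ for large $C_3$.

Thus $\Psi^*$ is a possible output. At most $C\delta N$ pixels have a forward neighbor in another leaf, and rounding changes each cost by at most $C\delta$. The optimal charge is therefore at most

$$NE(\Phi)+C\delta N+(d+1)\,\#\{\text{bad points}\}.$$

By Lemma 5 and Markov's inequality, $E(\Psi)\le E(\Phi)+C\delta$ with probability at least $1/2$. Choose $\delta$ with $C\delta\le\varepsilon'$. □

### 6.2 Computational Cost Analysis

Add to the anchor and to every sketch of a state the same vector of $\rho\mathbb Z^m$ with zero visible part. This does not change $V$. All lattices used inside $Q$ contain that vector, the constraints involve only differences, and the costs involve only visible coordinates. We may thus store each state with the hidden part of its anchor equal to zero. The visible part has norm at most $Cn$, which leaves $O(N)$ anchors for each of the $O(N)$ cubes.

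In a stored state, each sketch has the form $(G_0+v,\Omega)$ with $v\in\rho\mathbb Z^m$. Here $(G_0,\Omega)$ is one of at most $Z$ sketches with values in the ancestor's ball recentered at zero.

If the state is not void, then $|G_0(x)+v-y|\le C\rho$ for some $x\in Q$, because $r\le3\rho/\delta$ on $Q$. On each cell, $G_0$ is $CP$-Lipschitz. Hence $G_0(Q)$ is covered by $C_\delta P^{d-1}$ balls of radius $CP\rho$, and $v$ has at most $C_\delta P^{d-1+m}$ possible values.

A state has at most $C/\delta$ sketches, so there are at most $N^2\exp(C_\delta P^{d-1})$ nonvoid states to store. Each is processed once, by examining $CZ^d$ transitions or, at a leaf, $C_\delta$ maps. Voidness and eligibility are tested cell by cell, as in Lemma 3. Substituting $P\le C_\delta\sqrt{\log n}$ gives (2) and completes the proof of Proposition 1.

### 6.3 Recovery of the Deformation

**Proof of Theorem 1.** Fix an admissible $\Phi$ with $E(\Phi)\le\mathrm{MD}_T+\varepsilon/2$. Let $\bar\kappa=(\kappa+\kappa')/2$, and apply Proposition 1 with

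$$\varepsilon'=\min\{\varepsilon/2,\ (\bar\kappa-\kappa)(1-\bar\kappa)^k\}.$$

If $S$ is empty, return the identity. Otherwise write $\Psi=(\Psi_1,\dots,\Psi_k)$ and $\Psi_0(x)=x$. For $x,x'\in S$, put $\Delta_i=\Psi_i(x)-\Psi_i(x')$. Induction on $i$, using (5), gives

$$|\Delta_i-\Delta_{i-1}|\le\bar\kappa|\Delta_{i-1}|,\qquad|\Delta_i|\ge(1-\bar\kappa)^i|\Delta_0|.$$

So $\tau_i(\Psi_{i-1}(x))=\Psi_i(x)-\Psi_{i-1}(x)$ defines a $\bar\kappa$-Lipschitz map on $\Psi_{i-1}(S)$. For any $\kappa'$-Lipschitz extensions, Lemma 1 and (3) show that

$$\varphi=(\mathrm{id}+\tau_k)\circ\dots\circ(\mathrm{id}+\tau_1)\in\mathcal G_{T+\varepsilon}.$$

This map agrees with $\Psi_k$ on $S$, so $E(\varphi)\le E(\Psi)$.

To compute its values, extend each $\tau_i$ in turn to the current positions of the points of $X^+$. These positions are $(1-\kappa')^k$-separated. Add them one at a time, raising the permitted Lipschitz constant by $(\kappa'-\bar\kappa)/|X^+|$ each time. The permitted values at a new point form an intersection of $O(N)$ balls of radius $O(n)$. By Kirszbraun's theorem, this intersection contains a ball of radius at least a constant times $1/N$. The ellipsoid method [19] finds a point of it, with $O(\log N)$ bits, in $O(N\log N)$ operations. The total $O(N^2\log N)$ is within (2), and Kirszbraun's theorem extends the computed values to $\mathbb R^d$.

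For the deterministic algorithm, try all $N$ shifts and keep the best output. □

## 7 A Matching Lower Bound

In this section, $C$ and $c$ denote positive constants depending only on $d$.

### 7.1 Construction of the Costs

We start from 3-CNF formulas with $\nu$ clauses in which each variable occurs a bounded number of times. They are promised either to be satisfiable, or to have at least $c\nu$ violated clauses under every assignment. Under ETH, these cases cannot be distinguished in time $\exp(O(\nu^\theta))$ for any $\theta<1$. This follows from the sparsification lemma [17], Dinur's PCP theorem with polylogarithmic size overhead [20], and the linear-size reduction to bounded occurrences [21]. We may assume that $\nu$ is large.

**Lemma 6.** *From such a formula one can compute in polynomial time a power of two $W=\Theta(\nu^{1/(d-1)})$ and a $W$-periodic family of relations $\mathcal R_{zz'}\subseteq\{0,\dots,31\}^2$ on the edges of $\mathbb Z^d$. If the formula is satisfiable, some $W$-periodic labeling of the vertices satisfies all relations. Otherwise, every labeling violates at least $cW^{d-1}$ edges inside $\{1,\dots,W-1\}^d$.*

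**Proof.** See Appendix A.2. □

We represent labels by small bumps. Let $\chi(y)=3g^2-2g^3$, where $g$ is $(0.49-|y|^2)/0.13$ clipped to $[0,1]$. The function $\chi$ has a Lipschitz gradient, equals 1 for $|y|\le0.6$, and vanishes for $|y|\ge0.7$. For $|y|\le0.7$, it is at least $(0.7-|y|)^2$.

A vertex $z$ is *active* at $y$ if $|y-z|<0.7$. Two active vertices are less than $\sqrt2$ apart and hence adjacent, so at most two are active. A *local labeling* at $y$ labels the active vertices and satisfies their relation if there are two. Let $e(z)$ be $e_1$ or $e_2$ according to the parity of the coordinate sum of $z$. For a labeling $\alpha$ of any set of vertices, define

$$f_\alpha(y)=\sum_z\alpha(z)\chi(y-z)e(z).$$

Fix a rational $\kappa>0$ with $2\kappa\le T/(1+T)$. We will choose a small rational $c_*$, and then a large integer $C_*$, both independent of the formula. Set

$$J=(C_*W)^2,\qquad\beta=c_*/\sqrt J,\qquad n=B^{2J},\qquad\rho_j=B^{2j+1}\quad(0\le j<J),$$

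where $B$ is the power of two in $[J^3,2J^3)$. In particular, $W$ divides $B$.

A pixel $x$ is *regular* if $\big||x/\rho_j-z|-0.7\big|\ge J^{-2}$ for all $j$ and all $z\in\mathbb Z^d$. A *code* at a regular pixel is a sequence of local labelings $\alpha_j$ at $x/\rho_j$ satisfying, in the Frobenius norm,

$$\Big\|\beta\sum_{i\ge j}\nabla f_{\alpha_i}(x/\rho_i)\Big\|\le\kappa/2\quad\text{for every }j. \tag{9}$$

Other pixels have no codes. The *displacement* of a code is

$$u=\sum_j\beta\rho_jf_{\alpha_j}(x/\rho_j). \tag{10}$$

Let $\ell_x(y)$ be the minimum of 1 and the numbers $|y-x-u|_\infty$ over all codes at $x$. This cost is 1-Lipschitz. It can be evaluated in time polynomial in $N$, since there are at most $32^{2J}\le n$ codes.

### 7.2 Satisfiable Formulas

**Lemma 7.** *If $c_*$ is small enough and the formula is satisfiable, there are codes on a set $S$ of at least $(1-\varepsilon)N$ pixels whose displacement is $\kappa$-Lipschitz on $S$. Consequently, $\mathrm{MD}_T\le\varepsilon$.*

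**Proof.** Let $\alpha$ be a satisfying periodic labeling and $f=f_\alpha$. Then $f$ is $W$-periodic, and $f$, $\nabla f$, and the Lipschitz constant of $\nabla f$ are bounded by $C$.

Write a uniform pixel as $x=\sum_jx_jB^{2j}$, with independent uniform digits $x_j\in\{0,\dots,B^2-1\}^d$. Modulo $W\mathbb Z^d$, we have $x/\rho_j=x_j/B+O(1/B)$, and $x_j/B$ is uniform on a grid of mesh $1/B$. The probability that $x$ is not regular is thus at most $CJ(J^{-2}+B^{-1})\le\varepsilon/2$.

The matrices $\nabla f(x_j/B)$ are independent and bounded. Their means are $O(1/B)$, since $\nabla f$ has integral zero over a period. Hence the expressions inside the norms in (9) differ by $O(\beta J/B)=o(1)$ from partial sums of independent centered terms with total variance at most $C\beta^2J$. By Kolmogorov's maximal inequality, (9) fails with probability at most $Cc_*^2/\kappa^2\le\varepsilon/2$.

So $\alpha$ defines a code on a set $S$ of the required size. Its displacement is $\tau(x)=\sum_j\beta\rho_jf(x/\rho_j)$. Take $x,x'\in S$ at distance $l$. Apply Taylor's formula and (9) to the scales above $l$, and bound the other terms directly:

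$$|\tau(x)-\tau(x')|\le\frac\kappa2\,l+C\beta\sum_{\rho_j>l}\frac{l^2}{\rho_j}+C\beta\sum_{\rho_j\le l}\rho_j\le\Big(\frac\kappa2+C\beta\Big)l\le\kappa l.$$

Also $|\tau|\le C\beta\rho_{J-1}\le n$. Extend $\tau|_S$ by Kirszbraun's theorem and project its values onto the ball of radius $n$. By Lemma 1, adding the identity gives a map in $\mathcal G_T$, and its cost vanishes on $S$. □

### 7.3 Unsatisfiable Formulas

Let $\varphi\in\mathcal G_{T'}$. By Lemma 1, $\varphi-\mathrm{id}$ is $K$-Lipschitz with $K=e^{T'}$. Call a pixel *matched* if its cost is below 1. At each matched pixel, fix a code whose displacement $u(x)$ is within $\sqrt d$ of $\varphi(x)-x$. Put $\gamma=\beta/(4(K+1))$.

We first show that a label can change only across a gap of unmatched pixels.

**Lemma 8.** *Let $x,x'$ be matched, with $|x-x'|\le\gamma\rho_j$. If $x/\rho_j$ and $x'/\rho_j$ are both within $0.6$ of a vertex $z$, their codes give $z$ the same label at level $j$.*

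**Proof.** For $i>j$, we have $|x-x'|/\rho_i\le B^{-2}<J^{-2}$. By regularity, the two pixels have the same active vertices at these levels.

Suppose the claim fails. Let $i\ge j$ be the highest level at which the codes disagree on a common active vertex $z'$. If $i=j$, take $z'=z$.

The levels above $i$ contribute to (10) the values at $x$ and $x'$ of one and the same function. By (9), its gradient has norm at most $\kappa/2+C\beta\le1$ on $[x,x']$. These contributions therefore differ by at most $|x-x'|$. The levels below $i$ contribute at most $C\beta\rho_iB^{-2}$. Since $|u(x)-u(x')|\le K|x-x'|+2\sqrt d$, the two level-$i$ terms differ by at most

$$(K+1)\gamma\rho_j+2\sqrt d+C\beta\rho_iB^{-2}\le\beta\rho_j/2+C\beta\rho_iB^{-2}. \tag{11}$$

At level $i$, only $z'$ contributes to the coordinate $e(z')$. If $i=j$, the difference in that coordinate is at least $\beta\rho_j$, contradicting (11). If $i>j$, regularity gives $\chi(x/\rho_i-z')\ge J^{-4}$, so the difference is at least $\beta\rho_i(J^{-4}-CB^{-2})$. This also contradicts (11), because $\rho_j\le\rho_iB^{-2}$ and $B^{-2}\le J^{-6}$. □

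A *$j$-block* is a half-open cube of the grid of mesh $B^{2j}=\rho_j/B$. It is *empty* if it contains no matched pixel.

**Lemma 9.** *Suppose the formula is unsatisfiable. In each cube of the grid of mesh $W\rho_j$, at least a fraction $c\gamma/W$ of the $j$-blocks are empty.*

**Proof.** Rescale and translate the cube to $[0,W)^d$, so that blocks have side $1/B$. Fix an offset $\xi\in B^{-1}\mathbb Z^d$ with $|\xi|\le1/20$. The *row* of an edge $zz'$ in $\{1,\dots,W-1\}^d$ consists of the $B+1$ blocks whose lower corners lie on $[z+\xi,z'+\xi]$. Call the row *broken* if it contains $\lfloor\gamma B/8\rfloor$ consecutive empty blocks. Since $\gamma B\to\infty$, every point on the segment of an unbroken row is within $\gamma/4$ of a matched pixel.

Give $z$ its level-$j$ label from the matched pixels within $\gamma/4$ of $z+\xi$. These labels agree by Lemma 8. If there is no such pixel, use the label 0.

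This labeling satisfies every edge with an unbroken row. To see this, walk from $z+\xi$ to the midpoint of the segment in steps of at most $\gamma/2$. Replace each point by a matched pixel within $\gamma/4$. Consecutive pixels are at most $\gamma$ apart and lie within $0.6$ of $z$, so the label of $z$ is constant along the walk. Do the same from $z'+\xi$, ending at the same pixel. The code of that pixel carries both labels and satisfies $\mathcal R_{zz'}$.

By Lemma 6, each of the at least $cB^d$ offsets therefore has at least $cW^{d-1}$ broken rows. Over all offsets, a block lies in at most $d(B+1)$ rows. It follows that at least $c\gamma W^{d-1}B^d$ of the $W^dB^d$ blocks are empty. □

**Proof of Theorem 2.** Lemma 7 settles the satisfiable case. In the other case, each $(j+1)$-block is a union of cubes covered by Lemma 9. Every nonempty $j$-block lies in a nonempty $(j+1)$-block, and each 0-block contains one pixel. The fraction of matched pixels is therefore at most

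$$\Big(1-\frac{c\gamma}W\Big)^J\le\exp\Big(-\frac{c\,c_*C_*}{4(K+1)}\Big)\le\varepsilon \tag{12}$$

for large $C_*$. Hence $E(\varphi)\ge1-\varepsilon$.

Finally,

$$\log N=2dJ\log B=O\big(\nu^{2/(d-1)}\log\nu\big).$$

Since $d\ge4$, we may assume $1\le b<(d-1)/2$. An algorithm as in the theorem, together with the cost evaluations, would decide the formula in time $\exp(O(\nu^\theta))$ for some $\theta<1$. This contradicts ETH. □

### 7.4 Application to Squared Distances

**Proof of Corollary 1.** First let $d\le3$. We may restrict to $|\varphi(0)|\le Rn$ with $R=(4+e^T)\sqrt d$. Beyond that bound $\varphi(X)$ misses the support of $s$, as it does for a translation of length $Rn$. For a small rational $\theta>0$, define

$$\ell_x(y)=\inf_{y'}\big(|s(y')-p(x)|^2+|y-y'|_\infty/\theta\big).$$

This cost is $(1/\theta)$-Lipschitz, is at most the original cost, and can be computed by scanning the cells of $s$. Apply the deterministic form of Theorem 1 with accuracy $\varepsilon/2$ to obtain $\varphi$.

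For each pixel, choose $y_x$ with $|y_x-\varphi(x)|_\infty\le2\theta$ and $|s(y_x)-p(x)|^2\le\ell_x(\varphi(x))$. By Lemma 1, the correction $\varphi(x)\mapsto y_x-\varphi(x)$ is $4\theta\sqrt d\,e^{T+1}$-Lipschitz. For small $\theta$, Kirszbraun's theorem and Lemma 1 realize it with additional budget $\varepsilon/2$. We output the points $y_x$.

Now let $d\ge4$. Use the construction of Section 7.1 with error $1/16$ and $T'=T+1$. Choose vectors $p(x)$ of norm $1/2$ and mutual distances at least $1/2$. A greedy binary code of relative distance $1/4$ supplies them in polynomial time, with $O(\log N)$ channels.

Fix $\theta$ with $1/\theta$ an integer and $2\theta\sqrt d\le\kappa$. Divide $[-3n,3n)^d$ into cubes of side $\theta$, and each cube into $N$ cells indexed by $X$. On cell $x$ of a cube, set $s=p(x)$ if the cube contains $x+u$ for the displacement $u$ of some code at $x$. Otherwise set $s=0$. This pattern has $O(N^2)$ cells.

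Each term of (1) is either zero or at least $1/4$, and it can be zero only at a matched pixel. For an unsatisfiable formula, (12) shows that every map in $\mathcal G_{T'}$ has mismatch at least $15/64$.

For a satisfiable formula, take $S$ and $\tau$ from Lemma 7. For $x\in S$, move $x+\tau(x)$ into cell $x$ of its cube. The resulting displacement is $2\kappa$-Lipschitz, so it extends to give a map in $\mathcal G_T$ with mismatch at most $1/16$. The algorithm's output would then have mismatch at most $1/8$. Evaluating that output would decide the formula, contradicting ETH as before. □

### 7.5 Discussion

The excess budget in Theorem 1 disappears when deformation is penalized instead of constrained. Let $\|\varphi\|=\inf\{T:\varphi\in\mathcal G_T\}$ and fix $\lambda>0$. Run the deterministic algorithm for $T=\varepsilon,2\varepsilon,\dots$ up to $1/\lambda+\varepsilon$, and select the output minimizing $E+\lambda T$. Maps with $\|\varphi\|>1/\lambda$ are worse than the identity. The selected map therefore has $E(\varphi)+\lambda\|\varphi\|$ at most $(1+2\lambda)\varepsilon$ above the infimum over all deformations with $|\varphi(0)|\le Rn$.

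The results have two limitations. The constants are far too large for direct use, and for $d=3$ the degree of the polynomial depends on $T$ and $\varepsilon$. Also, the hard patterns in Corollary 1 have $O(\log N)$ channels and different resolutions. We do not know whether the lower bound holds for single-channel patterns of equal resolution.

## 8 Conclusions

We have shown that global alignment over large, invertible, nonrigid deformations can be approximated in time $N^2\exp(O((\log N)^{(d-1)/2}))$. The algorithm describes each interface of a dyadic dissection by a short sketch and optimizes over all sketches. A construction that repeats one formula at many scales shows that, under ETH, the exponent cannot be lowered for $d\ge4$. Under that hypothesis, three is the largest dimension in which the problem admits such a polynomial-time approximation.

## Appendix A

### A.1 Proof of Lemma 2

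Multiply $\Phi$ by a $(1/n)$-Lipschitz cutoff that equals 1 on $[-4n,4n]^d$ and vanishes outside $[-5n,5n]^d$. The product $f$ is $C$-Lipschitz and is nonzero at no more than $CN$ lattice points. Let $\hat f$ be the Fourier transform of its restriction to $\mathbb Z^d$. Using normalized measure on $[-\pi,\pi]^d$, define

$$a_h^2=\frac1N\int\min(h^{-2},h^2|\xi|^4)\,|\hat f(\xi)|^2\,d\xi.$$

Summing over dyadic $h$ gives

$$\sum_h\min(h^{-2},h^2|\xi|^4)\le C|\xi|^2\le C\sum_{j=1}^d|e^{i\xi_j}-1|^2.$$

By Parseval's identity,

$$\sum_ha_h^2\le\frac CN\sum_{x\in\mathbb Z^d}\sum_{j=1}^d|f(x+e_j)-f(x)|^2\le C.$$

Since $\mu$ annihilates affine functions, Taylor expansion about a point of its support gives $|\hat\mu(\xi)|\le H^3\min(1,h^2|\xi|^2)$. On that support, $\Phi^\sigma(z)=f(z-\sigma)$. Extending the sum over $\sigma$ to $\mathbb Z^d$ and applying Parseval's identity again,

$$\mathbb E_\sigma\Big|\sum_z\mu(z)\Phi^\sigma(z)\Big|^2\le\frac1N\int|\hat\mu|^2|\hat f|^2\le H^6h^2a_h^2.\qquad\square$$

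### A.2 Proof of Lemma 6

Let $w=\lceil(3\nu)^{1/(d-1)}\rceil$, and create a token for each occurrence of a variable. Consider two placements of the tokens along a Hamiltonian path of $\{1,\dots,w\}^{d-1}$. In the first, the tokens of each variable are consecutive. In the second, the tokens of each clause are consecutive.

Any permutation of this grid can be carried out in $O(w)$ rounds of disjoint swaps between neighbors [22]. The rounds can be computed in polynomial time, by bipartite edge coloring and odd-even transposition sorting. Use them to pass from the first placement to the second, with the round number as the $d$th coordinate. A token that moves from $y$ to $y'$ in round $t$, possibly with $y'=y$, occupies $(y,t)$, $(y,t+1)$, and $(y',t+1)$.

In the last layer, extend each token along the Hamiltonian path to the first token of its clause, and locate the clause there. Each vertex now holds at most five tokens. The vertices holding any one variable form a connected set. The construction fits in $\{1,\dots,W-1\}^d$ for a power of two $W=\Theta(w)$, and we repeat it periodically.

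A label specifies truth values for the variables at a vertex, using five bits. The relation of an edge requires agreement on common variables and satisfaction of any clause located at either endpoint. A satisfying assignment gives a satisfying periodic labeling.

Conversely, suppose a labeling violates $V$ edges in the box. By connectedness, at most $5V$ variables have inconsistent values. Give these variables arbitrary values, and give the others their common values. A violated clause either contains an inconsistent variable or is located at an endpoint of a violated edge. Since occurrences are bounded, there are $O(V)$ such clauses. For an unsatisfiable formula, the promise then gives $V=\Omega(\nu)=\Omega(W^{d-1})$. □
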